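\documentclass{elsarticle}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Exponential lower bounds for capture, support and link analysis in the Shannon game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A win for Short in the Shannon game can be proved by a search assisted by dead edges, captured and lost sets, threat, support, and the {\sc and} and {\sc or} rules for multi-links. We show, with no complexity assumption, that such proofs can require exponentially many steps, even when dead edges and lost sets are recognized free of charge. On general graphs with $N$ playable vertices the bound is $2^{(1/12-o(1))N}$, and it holds even if each proved link may be reused under any relabelling of its vertices. Without relabelling, there are positions on the $m\times m$ Hex board which require $2^{\Omega(m^2)}$ steps. Both bounds match exhaustive search up to the constant in the exponent.
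\end{abstract}

\maketitle

\section{Introduction}

The {\em Shannon game} is played on a graph with two terminals. The players take turns to claim vertices, Short trying to complete a path between the terminals and Cut trying to block all such paths. Hex is the best known example. Deciding the winner is PSPACE-complete \cite{ET,Reisch}, and practical methods rely on breaking a position into smaller problems.

Anshelevich \cite{Ansh} built up connections, or {\em links}, by an {\sc and}-rule and an {\sc or}-rule. Bj\"ornsson {\em et al.} \cite{BHJR} showed that dead, captured and lost vertices can be filled in. Steane \cite{Steane} added dead edges, threat and support, and extended the two rules to multi-links, which have any number of ends. He also found that his reductions apply to most graphs on up to ten vertices. This raises the question of how much could be gained by carrying the programme further, with better tests for dead edges and lost sets, larger tables of patterns, and more general links.

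Some limitations are known. The two-ended rules on their own do not find every link \cite{Ansh}. This has prompted further rules and further kinds of link \cite{HAH,Noshita}; see \cite{PHHA} for the search methods used in practice. Small links that resist several natural reductions are listed in \cite{Steane2}. These results do not bound the work required when the rules are combined with search. PSPACE-completeness gives only conditional bounds, and only for rules that can be checked efficiently. We know of no earlier unconditional exponential bound for the combined method.

In this paper we prove two such bounds. Section \ref{s.rules} sets out a system of rules for proving wins for Short, which includes the methods of \cite{Ansh,BHJR,Steane}. A link may have any monotone condition as its goal, and only uses of the {\sc or}-rule are counted. For a game with $N$ playable vertices, exhaustive search needs at most $3^N$ of them. Theorem \ref{th:general} gives graphs which need $2^{(1/12-o(1))N}$, even when a link, once proved, may be reused under any relabelling. Theorem \ref{th:hex}, in which relabelling is not allowed, gives $m\times m$ Hex positions which need $2^{\Omega(m^2)}$. The second bound survives even if every link on fewer than a certain constant fraction of the empty cells is supplied free.

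The counting is a fooling-set argument \cite{KN}. It is related in spirit to the strategy-counting bounds of Beyersdorff {\em et al.} \cite{BBH} for quantified Boolean formulas. The difficulty here is the {\sc and}-rule, which normally lets $n$ independent choices by Cut be handled with $O(n)$ links instead of $2^n$. Our constructions compel a single link to record all the choices.

\section{Rules and certificates} \label{s.rules}

\subsection{Notation and terminology}

Short colours vertices black ({\em shorts} them) and Cut colours them white ({\em deletes} them). The $N$ vertices available for play at the outset are {\em cells}. Vertices that are black from the outset, including the terminals $s,t$, are {\em nodes}. A non-terminal node could be replaced by a clique on its neighbours, so nodes are only a convenience.

As in the theory of set colouring games \cite{vR}, we describe a player's aim by a Boolean function. A {\em goal} is a monotone Boolean function of the cells, with black equal to 1. Its {\em carrier} $C(f)$ is the set of cells on which it depends. We write $f-x$ and $f\ast p$ for the goals obtained by fixing $x$ white and $p$ black, and similarly for sets of cells. The operations are read from left to right. Thus $f-x\le f\le f\ast p$, and every non-zero goal equals 1 when all cells are black. The goal $f_G$ of a position $G$ is that a black path joins $s$ to $t$. A {\em relabelling} of a goal is obtained by permuting the cells.

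A goal is {\em strong} if Short can achieve it when Cut moves first. Equivalently, $f\ne0$ and for every $x\in C(f)$ there is a cell $p$ such that $f-x\ast p$ is strong. A reply at a cell that is already coloured is a pass. By monotonicity, allowing Short to pass does not change the winner. Note that if $f$ is strong then $f-x\neq0$ for every cell $x$.

For a set $S$ of cells in a position $G$, let $\kappa_S$ be the goal, depending only on $S$, that the black cells of $S$ provide all the connections among the neighbours of $S$ that shorting the whole of $S$ would add. Following \cite{BHJR,Steane}, $S$ is {\em captured} if $\kappa_S$ is strong, and {\em short-dominated} by $p\in S$ if $\kappa_S\ast p$ is strong. {\em Lost} and {\em cut-dominated} are the corresponding notions when Cut aims to prevent all these connections. If $A$ {\em supports} $B$ then $f_G\ast A$ does not depend on $B$, and if $A$ {\em threatens} $B$ then $f_G-A$ does not depend on $B$. These are the only properties of support and threat that we need.

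\subsection{The rules}

{\bf Definition} An {\em analysis} of $G$ is a list of goals ending in $f_G$, in which each goal $f$ is justified by one of the following rules.
\begin{description}
\item[R1] (Library.) $f$ is strong and $|C(f)|\le K$. Here $K\ge4$ is a parameter.
\item[R2] (Weakening.) $f\ge g$ for an earlier goal $g$.
\item[R3] ({\sc and}.) $f$ is a conjunction of earlier goals with pairwise disjoint carriers.
\item[R4] ({\sc or}.) $f\ne0$, and for each $x\in C(f)$ there are a cell $p$ and an earlier goal $g$ such that either\\
(a) $f-x\ast p\ \ge\ g$, or\\
(b) $f-x\ast p\ \ge\ g\wedge(f\ast A)$ for some set $A\supseteq C(g)$.
\end{description}
An analysis {\em with relabelling} may also use:
\begin{description}
\item[R5] $f$ is a relabelling of an earlier goal.
\end{description}
The {\em cost} of an analysis is the number of uses of R4.

The methods of \cite{Ansh,BHJR,Steane} fit these rules as follows. Reductions are understood in the usual direction: one fills in and then solves the smaller game.

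{\em Search and multi-links.} Expanding a position in a game search is R4(a), and a position solved once need not be solved again. Hence every game that Short wins as second player has an analysis of cost at most $3^N$. A strong multi-link is the strong goal that its ends become pairwise connected through its carrier. A weak one $f$ with pivot $p$ is recorded as $f\ast p$. The {\sc or}-rule for multi-links, and theorem 5 of \cite{Steane}, are then cases of R4(a). The {\sc and}-rule is R3 followed by R2.

{\em Dead edges, loss and threat.} Adding or removing a dead edge, or colouring a dead vertex, leaves the goal unchanged. Deleting a lost set, or any other vertices or edges, is allowed by R2. Thus even a perfect test for dead edges and lost sets has no cost. If $S$ is cut-dominated, as when one of its cells threatens the rest, then one solution of $G-S$ serves in R4(a) for every $x\in S$. Inferior moves by Short never have to be listed.

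{\em Capture.} We have $f_G\ge\kappa_S\wedge(f_G\ast S)$. So once $\kappa_S$ is listed, filling in $S$ is R3 followed by R2. Captured sets of at most four cells are in the library. In the pair-set theorem \cite[theorem 10]{Steane} Short wins by pairing cells $a_i,b_i$, so $\kappa_S\ge\bigwedge_i(a_i\vee b_i)$. These captures are therefore free too, whatever their size.

{\em Support.} Suppose $p$ short-dominates $A$, and $A$ supports a set containing $x$. Then R4(b) holds with $g=\kappa_A\ast p$. So Cut's move at $x$ is dismissed without solving the position that follows it.

\subsection{Certificates}

We shall need only one property of an analysis.

{\bf Definition} A family $\LL$ of goals {\em covers} $f$ if
\begin{equation} \label{cover}
f\ \ge\ h_1\wedge\dots\wedge h_r \qquad (r\ge0)
\end{equation}
for some goals $h_j$ with pairwise disjoint carriers, each satisfying $h_j\ge g_j$ for some $g_j\in\LL$. The $h_j$ are the {\em factors} of the cover. The family is a {\em certificate} if $0\notin\LL$ and, for every $g\in\LL$ and $x\in C(g)$, some $g-x\ast p$ is covered by $\LL$. It is a certificate {\em for $G$} if it also covers $f_G$.

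By shorting the cells outside $C(f)$ on both sides of (\ref{cover}), we may assume that every $C(h_j)\subseteq C(f)$. It follows that a conjunction of covered goals with disjoint carriers is covered. Clearly any goal above a covered goal is covered.

\begin{lemma} \label{lm:keep}
If a certificate covers $f$, then for every cell $x$ it covers some $f-x\ast p$. Consequently every goal covered by a certificate is strong.
\end{lemma}

Proof: If $x$ is in no carrier in (\ref{cover}), the same factors cover $f-x$. Otherwise let $x\in C(h_1)$. Choose $p$ such that $g_1-x\ast p$ is covered; any $p$ will do if $x\notin C(g_1)$. Then $h_1-x\ast p$ is covered, its carrier lies in $C(h_1)$, and
\[
f-x\ast p\ \ge\ (h_1-x\ast p)\wedge h_2\wedge\dots\wedge h_r .
\]
This proves the first statement. A covered goal is non-zero, so the second follows by induction on $|C(f)|$. $\Box$

In particular, the members of a certificate and the factors of its covers are strong.

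\begin{lemma} \label{lm:sim}
In an analysis of $G$, the goals justified by R4, together with the whole library, form a certificate for $G$. The same holds for an analysis with relabelling if all relabellings of these goals are included.
\end{lemma}

Proof: Call the family $\LL$. Every listed goal is covered by $\LL$, by induction along the list and the remarks following the definition. For R5 we use that $\LL$ is closed under relabelling.

It remains to check the certificate condition. For a library goal, a winning reply leads to another library goal. For a goal $f$ justified by R4, case (a) is immediate. In case (b), $f\ast A$ is covered because $f\ast A\ge f\in\LL$, and its carrier is disjoint from $C(g)$. Hence $g\wedge(f\ast A)$ is covered. The condition passes to relabellings by symmetry. $\Box$

The two lemmas also show that the rules are sound.

\section{Forcing lines}

{\bf Definition} A {\em forcing line} for $f$ is a sequence of pairs $(x_1,p_1),\dots,(x_l,p_l)$, made of $2l$ distinct cells, such that $f-\{x_1,\dots,x_i,p_i\}=0$ for each $i$. To {\em play} the line is to delete each $x_i$ and short each $p_i$.

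By monotonicity, it makes no difference whether $p_1,\dots,p_{i-1}$ are shorted before the $i$th condition is tested. So lines played one after another form a single line. Also, a forcing line for $f$ is a forcing line for any $g\le f$.

\begin{lemma} \label{lm:line}
(i) Playing a forcing line preserves the properties of being strong and of being covered by a given certificate.\\
(ii) A strong goal cannot have two forcing lines which differ only in the final reply $p_l$.\\
(iii) Let $f\ge h_1\wedge\dots\wedge h_r$, where the $h_j$ are strong and have disjoint carriers. Then each pair of a forcing line for $f$ lies inside a single $C(h_j)$, and the pairs inside $C(h_j)$ form a forcing line for $h_j$.
\end{lemma}

Proof: (i), (ii) If Short answers $x_i$ anywhere but at $p_i$, Cut deletes $p_i$ and the goal becomes zero. So $p_i$ is the only reply which can leave a strong goal. Such a reply exists for a strong goal, and for a covered goal lemma \ref{lm:keep} supplies one that leaves it covered. Both parts follow by induction along the line.

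(iii) Suppose the claim holds for the first $i-1$ pairs, and play them. By (i) all the factors are still strong. Deleting $x_i$ and $p_i$ now makes their conjunction zero, so it makes one of the factors zero. A single deletion cannot do this to a strong goal, so both cells lie in the carrier of that factor. The pair therefore extends the forcing line of that factor, and it does not affect the others. $\Box$

\section{A lower bound on general graphs}

\begin{theorem} \label{th:general}
For each $D\ge2$ there is a Shannon game with $N=12D^2+20D-15$ cells, won by Short as second player, for which every certificate contains at least
\[
2^{D^2}(N+1)^{-20D}\ =\ 2^{N/12-O(\sqrt N\log N)}
\]
goals, no two of which are relabellings of each other.
\end{theorem}

{\bf Corollary} For fixed $K$, every analysis of this game, even with relabelling, has cost at least $2^{(1/12-o(1))N}$.

The corollary follows from lemma \ref{lm:sim}, since up to relabelling the library has at most $2^{2^K}$ members.

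The idea of the proof is to let Cut choose $D^2$ bits, any one of which he can later read back from a forced reply. All the reading takes place on $O(D)$ cells, which is why relabelling is of little help. We first need a device which offers Cut a choice. Like the construction of Even and Tarjan \cite{ET}, it uses immediate wins to fix the order of play.

{\bf Definition} Let $G$ have terminals $s',t'$, and let $A_0,A_1,B_0,B_1$ be disjoint sets of its cells. To add a {\em duel} on these sets, make $s',t'$ ordinary nodes, and introduce new terminals $s,t$ and eight new cells $c_0,c_1,d_0,d_1,e_0,e_1,o,o'$. For $i=0,1$:
\begin{itemize}
\item add the paths $s\,c_i\,o\,e_i\,o'\,s'$ and $t\,d_i\,t'$;
\item join $d_{1-i}$ to $c_i$ and to $e_i$;
\item join each cell of $A_i$ to $c_i$ and $d_i$, and each cell of $B_i$ to $e_i$ and $d_i$.
\end{itemize}
Call the result $G^+$.

\begin{lemma} \label{lm:duel}
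Suppose $A_i=\{\alpha_i\}$ and $B_i=\{\beta_i\}$ for $i=0,1$, any other members of these sets having already been deleted.\\
(i) For each $i$, the sequence
\[
(c_{1-i},c_i),\ (d_{1-i},d_i),\ (\alpha_i,o),\ (e_{1-i},e_i),\ (\beta_i,o')
\]
is a forcing line for $f_{G^+}$, and playing it leaves the goal $f_G-\alpha_i-\beta_i$.\\
(ii) If this goal is strong for both values of $i$, then $f_{G^+}$ is strong.
\end{lemma}

Proof: (i) The first two pairs are the neighbourhoods of $s$ and $t$. When each later pair is reached, it consists of all the uncoloured neighbours of the black component of $s$. At the end, $s$ is joined to $s'$ through $c_i,o,e_i,o'$, and $t$ is joined to $t'$ through $d_i$. Every other neighbour of these five cells is white. So what remains is the game on $G-\alpha_i-\beta_i$.

(ii) Say that Short {\em attacks} a cell if shorting it would connect the terminals. Cut must delete an attacked cell at once.

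If Cut opens at $c_{1-i}$, Short takes $c_i$, attacking $d_{1-i}$, and then takes $d_i$. If Cut opens at $d_{1-i}$, Short takes $d_i$, attacking $c_{1-i}$, and then takes $c_i$. In both cases $\alpha_i$ is now attacked. Short continues with $o$, attacking $e_{1-i}$, then $e_i$, attacking $\beta_i$, and finally $o'$. This leaves the goal in (i) with Cut to move.

After any other opening, Short chooses $i$ with $\alpha_i$ uncoloured. He takes $c_i$, attacking $d_{1-i}$, and then $d_i$, attacking both $\alpha_i$ and $c_{1-i}$. This wins. $\Box$

\medskip
Proof of theorem \ref{th:general}: Start from a core graph with the cells
\[
u,\qquad v_j,\ \bar v_j,\qquad r_k^i,\qquad z_{jk}^i,\ \bar z_{jk}^i \qquad (1\le j,k\le D,\ \ i=0,1).
\]
One terminal is adjacent to all the $v_j,\bar v_j$. The other is adjacent to $u$ and to all the $r_k^i$. The cell $u$ is also adjacent to all the $v_j,\bar v_j$. Both $z_{jk}^i$ and $\bar z_{jk}^i$ are adjacent to $v_j$, $\bar v_j$ and $r_k^i$.

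Add the following duels, listed from the outermost to the innermost.
\begin{enumerate}
\item For each $(j,k)$, a duel with $A_i=\{z^i_{jk}\}$ and $B_i=\{\bar z^i_{jk}\}$.
\item For $l=2,\dots,D$, a duel with $A_0=\{v_1,\dots,v_{l-1}\}$, $B_0=\{\bar v_1,\dots,\bar v_{l-1}\}$, $A_1=\{v_l\}$ and $B_1=\{\bar v_l\}$.
\item The same $D-1$ duels with $r^0,r^1$ in place of $v,\bar v$.
\end{enumerate}
Let $Z$ consist of $u$, all the $v_j,\bar v_j,r_k^i$, and the cells of the duels in groups 2 and 3. Then $|Z|=20D-15$ and $N=12D^2+|Z|$.

When the duels are played in order, each of them satisfies the hypothesis of lemma \ref{lm:duel} when it is reached. For each $(j,k)$, group 1 leaves the pair $z^i_{jk},\bar z^i_{jk}$ for one value $i=\sigma_{jk}$. Group 2 leaves one pair $v_j,\bar v_j$, and group 3 leaves one pair $r^0_k,r^1_k$. Cut can bring about any $\sigma\in\{0,1\}^{D\times D}$ and any $j,k$. The goal which then remains is
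\begin{equation} \label{core}
(v_j\vee\bar v_j)\wedge\Big(u\vee\big[r^i_k\wedge(z^i_{jk}\vee\bar z^i_{jk})\big]\Big),\qquad i=\sigma_{jk}.
\end{equation}
Short achieves it with the pairs $\{v_j,\bar v_j\}$, $\{u,r^i_k\}$ and $\{z^i_{jk},\bar z^i_{jk}\}$. By repeated use of lemma \ref{lm:duel}(ii), he wins the whole game as second player.

Let $f_\sigma$ be the goal after group 1 has been played with result $\sigma$. For each $(j,k)$, fix a line $\Lambda_{jk}$ through groups 2 and 3 which leaves $j$ and $k$. It does not depend on $\sigma$, and all its cells lie in $Z$. By (\ref{core}),
\begin{equation} \label{read}
\Lambda_{jk},\ \big(u,\ r_k^{\sigma_{jk}}\big)
\end{equation}
is a forcing line for $f_\sigma$.

Now take a certificate whose members fall into $L$ classes under relabelling, and fix a representative of each class. By lemma \ref{lm:line}(i) it covers every $f_\sigma$. Fix a cover of each $f_\sigma$. By lemma \ref{lm:line}(iii), some factor $h_\sigma$ has $u$ in its carrier. There are a representative $g$ and a permutation $\pi$ such that $h_\sigma$, relabelled by $\pi$, lies above $g$. Define the {\em signature} of $\sigma$ to consist of $g$, the set $Z\cap C(h_\sigma)$, and the restriction of $\pi$ to that set. There are at most $L(N+1)^{|Z|}$ signatures.

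Suppose that $\sigma$ and $\tau$ have the same signature but $\sigma_{jk}\ne\tau_{jk}$. Take the line (\ref{read}) for each of them, and keep only the pairs inside $Z\cap C(h_\sigma)=Z\cap C(h_\tau)$. By lemma \ref{lm:line}(iii) we obtain forcing lines for $h_\sigma$ and $h_\tau$. Both retain their final pair, since it contains $u$, and they differ only in the final reply. Applying the common restriction of $\pi$ gives two forcing lines for the strong goal $g$ which differ only in the final reply. This contradicts lemma \ref{lm:line}(ii).

All $2^{D^2}$ signatures are therefore distinct, and $L\ge2^{D^2}(N+1)^{-20D}$. $\Box$

\section{A lower bound in Hex}

\begin{theorem} \label{th:hex}
For each $n\ge1$ there is a Hex position $H_n$, on a board of side $O(\sqrt n)$ with $14n+8$ empty cells, which Short wins as second player, and for which every certificate has at least $2^{n-1}$ members whose carriers contain at least $4n$ cells.
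\end{theorem}

{\bf Corollary} If $K<4n$, every analysis of $H_n$ without relabelling has cost at least $2^{n-1}$. For fixed $K$, the worst-case cost of analysing a win for Short on the $m\times m$ board without relabelling is $2^{\Theta(m^2)}$.

The corollary follows from lemma \ref{lm:sim} and the upper bound $3^N$.

The graphs of the previous section are far from planar, so a new construction is needed. It is assembled from fans and a strip. We say that a cell {\em joins} two nodes if it is adjacent to both. A player {\em follows a pairing} by answering a move on either cell of a pair with the other cell.

\subsection{Fans and strips}

{\bf Definition} A {\em fan} has nodes $I,P,Q,O,M$ and seven cells. The {\em rim} cells $q_0,q_1,q_2$ join $IP$, $PQ$, $QO$ respectively. The {\em spokes} $w_1,w_2,w_3,w_4$ join $M$ to $I,P,Q,O$ respectively. The fan is attached to the rest of the graph at its entrance $I$, at its exit $O$, and by two {\em side edges} $q_0y_0$ and $q_1y_1$. The {\em side cells} $y_0,y_1$ are not part of the fan.

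\begin{lemma} \label{lm:fan}
(i) If Short moves first in a fan, he can connect $I$ to $O$ by one move and a pairing inside the fan.\\
(ii) If Cut moves first in a fan, Short has a reply and a pairing, involving just one side cell, which connect $I$ either to $O$ or to that side cell coloured black.
\end{lemma}

Proof: (i) Take $q_0$. The pairs $\{w_1,w_2\}$, $\{q_1,w_3\}$, $\{q_2,w_4\}$ then connect $I$ in turn to $M$, $Q$ and $O$.

(ii) Use the following table.
\begin{center}
\begin{tabular}{c|c|l}
Cut's move & reply & pairs\\ \hline
$q_0$ & $w_1$ & $\{w_4,q_1\},\ \{w_2,w_3\},\ \{q_2,y_1\}$\\
$q_1$, $q_2$ or $w_3$ & $q_0$ & $\{y_0,w_4\},\ \{w_1,w_2\}$\\
$w_4$ & $q_0$ & $\{y_0,q_2\},\ \{w_1,w_2\},\ \{q_1,w_3\}$\\
$w_1$ & $q_0$ & $\{y_0,w_3\},\ \{q_1,w_2\},\ \{q_2,w_4\}$\\
$w_2$ & $q_0$ & $\{y_0,w_3\},\ \{q_1,w_1\},\ \{q_2,w_4\}$
\end{tabular}
\end{center}
In each row, the first cell of the first pair gives the connection at once. If Short gets the second cell instead, any choice from the remaining pairs completes it. $\Box$

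The next lemma shows that Cut can delete whichever side cell he prefers, without giving Short a move outside the fan. The {\em probe at $y_i$} consists of the two moves $q_{1-i}$ and $y_i$ by Cut, in that order. Afterwards each side edge has a white end.

\begin{lemma} \label{lm:probe}
Suppose a fan and its side cells are uncoloured, and every $s$--$t$ path avoiding white cells either uses a side edge of this fan or crosses the fan from $I$ to $O$. If Cut makes a probe, then Short loses unless both his replies short cells of the fan.
\end{lemma}

Proof: After $q_{1-i}$ is deleted, the other six cells form the pairs $\{w_1,w_4\}$, $\{w_2,q_i\}$, $\{w_3,q_2\}$. Every remaining $I$--$O$ path in the fan contains both cells of one of these pairs.

If Short's first reply is not in the fan, Cut deletes $q_i$. This blocks the other side edge, and he wins by following the pairing. Otherwise Cut deletes $y_i$, which also blocks that edge. If Short's second reply is not in the fan, Cut deletes the partner of the first reply and again wins by following the pairing. $\Box$

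{\bf Definition} The {\em strip} has nodes $0,1,\dots,2n$ and $4n+1$ cells. For $1\le j\le2n$, the cell $b_j$ joins $j-1$ to $j$. For $0<j<2n$, the cell $a_j$ joins $j-1$ to $j+1$. Finally, $a_0$ joins $0$ to $1$, and $a_{2n}$ joins $2n-1$ to $2n$.

Each set $\{a_{j-1},b_j,a_j\}$ separates node $0$ from node $2n$. The following property is in the spirit of Lehman's solution of the edge game \cite{Lehman}, but it is easily proved directly.

\begin{lemma} \label{lm:strip}
If any one cell of the strip is removed, Short has a pairing of the others which connects all the nodes of the strip.
\end{lemma}

Proof: Both cells of $\{a_{i-1},b_i\}$ join node $i$ to a lower node. Both cells of $\{b_i,a_i\}$ join node $i-1$ to a higher node. If $a_j$ is removed, use the first kind of pair for $i\le j$ and the second for $i>j$. This connects $0,\dots,j$ and also $j,\dots,2n$. If $b_j$ is removed, use the first kind for $i<j$ and the second for $i>j$. This connects $0,\dots,j-1$ and $j,\dots,2n$, and the pair $\{a_{j-1},a_j\}$ joins the two groups. $\Box$

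\subsection{The position}

To form $H_n$, start from the strip and make the following changes (figure \ref{f.hn}).
\begin{enumerate}
\item For $k=1,\dots,n$, replace $a_{2k-1}$ by a new node $\mu_k$ and four cells. The cells $y^k_0,z^k_0$ both join node $2k-2$ to $\mu_k$. The cells $y^k_1,z^k_1$ both join $\mu_k$ to node $2k$.
\item Add fans $F_1,\dots,F_n$ in series, the exit of each being the entrance of the next. The entrance of $F_1$ is $s$ and the exit of $F_n$ is node $2n$. The side cells of $F_k$ are $y^k_0,y^k_1$.
\item Add a fan $F_0$ with entrance $t$, exit node $0$, and side cells $y_0=a_{2n}$, $y_1=a_0$.
\end{enumerate}
There are $(3n+1)+4n+7(n+1)=14n+8$ cells. Every side cell is adjacent to one of the nodes $0,\dots,2n$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[c/.style={circle,draw,fill=white,inner sep=1.4pt},
 n/.style={circle,fill,inner sep=1.6pt}]
\foreach \x in {0,4}{\begin{scope}[xshift=\x cm]
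\draw (0,0) node[n]{} -- node[c]{} (2,0) node[n]{} -- node[c]{} (4,0) node[n]{}
 -- node[c]{} (2,-.9) node[n]{} -- node[c]{} (0,0)
 (0,0) -- (1,-1.2) node[c]{} -- (2,-.9) -- (3,-1.2) node[c]{} -- (4,0)
 (1,-1.2) -- (1,-2) (3,-1.2) -- (2.6,-2)
 (0,-2) -- node[c]{} (2,-2) -- node[c]{} (3.2,-2) -- node[c]{} (4,-2);
\foreach \y in {0,2,3.2,4}{\draw (\y,-2) node[n]{} -- node[c]{} (2,-3) node[n]{};}
\end{scope}}
\draw (0,0) -- (1,.6) node[c]{} -- (2,0) -- (4,.6) node[c]{} -- (6,0)
 -- (7,.6) node[c]{} -- (8,0) (7,.6) -- (7,1.4) (1,.6) -- (4,1.4)
 (8,1.4) -- node[c]{} (6,1.4) -- node[c]{} (2,1.4) -- node[c]{} (0,1.4);
\foreach \y in {0,2,6,8}{\draw (\y,1.4) node[n]{} -- node[c]{} (4,2.6) node[n]{};}
\draw[line width=2pt] (0,0) -- (0,1.4) (8,0) -- (8,-2);
\node at (-.35,-2){$s$}; \node at (8.35,1.4){$t$};
\node at (-.35,0){$0$}; \node at (8.35,0){$4$};
\node at (.4,-2.8){$F_1$}; \node at (4.4,-2.8){$F_2$}; \node at (1,2.3){$F_0$};
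\end{tikzpicture}
\caption{The position $H_2$. Open circles are cells and filled circles are nodes. The two ends of a thick line are the same node.}
\label{f.hn}
\end{figure}

\begin{lemma} \label{lm:embed}
There is a Hex position on a board of side $O(\sqrt n)$ with the same cells and the same goal as $H_n$.
\end{lemma}

Proof: Draw the nodes $0,\dots,2n$ from left to right on a line, with the even $a_j$ above it. Draw the cells $z^k_i$ below the line and the cells $y^k_i$ below those. Underneath, draw $F_1,\dots,F_n$ from left to right with their rims on top. Draw $F_0$ above the strip, running from right to left, with its rim at the bottom. This drawing has no crossings, and $s$ and $t$ lie on the outer face at opposite ends. By sliding $F_0$ to the right-hand end, we obtain a row of $O(n)$ identical blocks with two end pieces of bounded size. A bounded number of lines pass from each block to the next.

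Fold the row back and forth into $O(\sqrt n)$ rows of $O(\sqrt n)$ blocks. Transfer it to the Hex board as in \cite[theorem 2.3]{DS}, using a fixed scale large enough to keep separate parts of the drawing non-adjacent. Each cell becomes one empty hexagon, nodes and edges become groups and chains of black stones, and all other hexagons are white. A cell has degree at most three, so its edges can be attached at pairwise non-adjacent neighbours of its hexagon. Finally extend $s$ and $t$ to Short's two sides of the board. $\Box$

\begin{lemma} \label{lm:win}
Short wins $H_n$ as second player.
\end{lemma}

Proof: For $k\ge1$, let the {\em unit} $U_k$ consist of $F_k$ and the four cells $y^k_i,z^k_i$. We first show that Short can treat $U_k$ as though it were the single cell $a_{2k-1}$. We drop the superscript $k$. There are three cases, according to the first move made in the unit.
\begin{itemize}
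\item Short moves first, wishing to take $a_{2k-1}$. He plays as in lemma \ref{lm:fan}(i), and also pairs $\{y_0,z_0\}$ and $\{y_1,z_1\}$. Nodes $2k-2$ and $2k$ will then be connected.
\item Cut deletes one of $y_i,z_i$. Short replies as in lemma \ref{lm:fan}(i) and pairs $\{y_{1-i},z_{1-i}\}$. The survivor of $y_i,z_i$ now stands for $a_{2k-1}$.
\item Cut moves in $F_k$. Short replies as in lemma \ref{lm:fan}(ii), with a pairing that involves some $y_i$. He also pairs $\{y_{1-i},z_{1-i}\}$. The cell $z_i$ now stands for $a_{2k-1}$.
\end{itemize}
In the last two cases Cut's move has been answered inside the unit, and $a_{2k-1}$ is regarded as still unplayed. A later move by either player at the cell standing for it counts as a move at $a_{2k-1}$. If Short obtains that cell, nodes $2k-2$ and $2k$ will be connected.

Now consider Cut's first move in the strip, understood in this sense, or in $F_0$. If it is in the strip, Short plays in $F_0$ as in lemma \ref{lm:fan}(i), and adopts the pairing of lemma \ref{lm:strip} for the deleted cell. If it is in $F_0$, he replies as in lemma \ref{lm:fan}(ii). That pairing involves one of $a_0,a_{2n}$, and he adopts the pairing of lemma \ref{lm:strip} which omits this cell. He follows all his pairings, which are disjoint, and passes when no reply is prescribed.

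At the end, the nodes $0,\dots,2n$ are all connected. The entrance of each fan is connected either to its exit or, through a black side cell, to one of these nodes. Hence both $s$ and $t$ are connected to the strip. $\Box$

\medskip
Proof of theorem \ref{th:hex}: In view of lemmas \ref{lm:embed} and \ref{lm:win}, it remains to bound the size of a certificate $\LL$ for $H_n$. Fix a winning strategy for each member of $\LL$.

Given $\sigma\in\{0,1\}^n$, let Cut probe $F_1,\dots,F_n$ in order, at the cells $y^k_{\sigma_k}$. Let Short reply as in lemma \ref{lm:keep}, so that the goal stays covered and hence strong. When $F_k$ is reached, the side edges of $F_1,\dots,F_{k-1}$ are all blocked, so lemma \ref{lm:probe} applies. Thus every reply lies in the fan being probed. Call the resulting goal $f_\sigma$, and fix a cover of it with factors $h_1,\dots,h_r$. Put
\[
a^\sigma_j=a_j \quad (j \mbox{ even}),\qquad a^\sigma_{2k-1}=z^k_{\sigma_k}.
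\]
Since $y^k_{\sigma_k}$ is white, deleting $a^\sigma_{2k-1}$ breaks the route through $\mu_k$.

We first show that one factor contains all the $a^\sigma_j$ and $b_j$. Let Cut go on to probe $F_0$, at either $a_0$ or $a_{2n}$. Let Short answer a move in $C(h_j)$ so as to keep the $j$th factor strong, and pass after any other move. The resulting goal again lies above a conjunction of strong factors, with carriers inside the respective $C(h_j)$. So Short is still winning, and by lemma \ref{lm:probe} his replies lie in $F_0$. All side edges are now blocked, so every $s$--$t$ path must run along the strip from node $2n$ to node $0$. Hence each set $\{a^\sigma_{j-1},b_j,a^\sigma_j\}$ separates the terminals. After the probe at $a_0$ we therefore have the forcing line
\begin{equation} \label{left}
(a^\sigma_1,b_1),\ (a^\sigma_2,b_2),\ \dots,\ (a^\sigma_{2n},b_{2n}),
\end{equation}
and after the probe at $a_{2n}$ we have the forcing line
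\[
(a^\sigma_{2n-1},b_{2n}),\ (a^\sigma_{2n-2},b_{2n-1}),\ \dots,\ (a^\sigma_0,b_1).
\]
By lemma \ref{lm:line}(iii), each pair in either line lies inside a single $C(h_j)$. Together the pairs link up the whole sequence $a^\sigma_0,b_1,a^\sigma_1,\dots,b_{2n},a^\sigma_{2n}$. So all these cells lie in one carrier, say $C(h_1)$. Choose $g_\sigma\in\LL$ with $g_\sigma\le h_1$.

Next we show that $g_\sigma$ almost determines $\sigma$. Return to $f_\sigma$ and repeat the probe at $a_0$. This time, answer the moves that lie in $C(h_1)$ by the fixed strategy for $g_\sigma$. Apply just those moves and their answers to $g_\sigma$ and $h_1$, obtaining strong goals $g'_\sigma\le h'_1$. Treat the other factors as before. The second move of the probe, $a_0$, lies in $C(h_1)$. So $g'_\sigma$ is determined by $g_\sigma$ and one further bit, namely whether the first move lies in $C(h_1)$.

By lemma \ref{lm:line}(iii), a forcing line for the resulting position which uses only the cells $a^\sigma_j,b_j$ is a forcing line for $h'_1$, and hence for $g'_\sigma$. This applies to (\ref{left}). Lemma \ref{lm:line}(iii) with a single factor then shows that all $4n$ cells of that line lie in $C(g'_\sigma)\subseteq C(g_\sigma)$. It also applies, for each $j$, to the line
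\begin{equation} \label{turn}
(a^\sigma_1,b_1),\ \dots,\ (a^\sigma_{j-1},b_{j-1}),\ (b_j,a^\sigma_j).
\end{equation}

Suppose $\sigma$ and $\tau$ first differ at place $k$, and take $j=2k-1$. Their lines (\ref{turn}) differ only in the final reply, so $g'_\sigma\ne g'_\tau$ by lemma \ref{lm:line}(ii). There are therefore $2^n$ distinct goals $g'_\sigma$, and at least $2^{n-1}$ distinct goals $g_\sigma$. $\Box$

\subsection{Discussion}

Steane \cite{Steane} observes that his method of combining first-player wins for Short has no simple counterpart for Cut on a general graph. In Hex, separating one pair of sides is the same as joining the other pair \cite{Gale}. Exchanging the colours in $H_n$ and reflecting the board therefore gives a position in which Cut has the same goal as Short had. So theorem \ref{th:hex} also holds for wins for Cut, under the rules R1--R4 with the players exchanged.

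Both families of games have short explicit winning strategies. The bounds measure the limits of a method, and not the intrinsic difficulty of these positions. They apply to any further rule for which lemma \ref{lm:sim} remains true. We make no claim about rules of other kinds, such as replacing a region by a different region with the same combinatorial value \cite{Selinger,DS}, or about the empty Hex board. The proof of theorem \ref{th:hex} relies on telling $z^k_0$ from $z^k_1$, and we do not know whether an exponential bound holds in Hex when arbitrary relabelling is allowed.

\section{Conclusion}

Dead edges, threat, support, capture and multi-links all lead to the same kind of certificate, and such certificates can be forced to have exponential size. On general graphs the worst-case cost of an analysis is $2^{\Theta(N)}$, with or without relabelling (theorem \ref{th:general}). On the $m\times m$ Hex board, without relabelling, it is $2^{\Theta(m^2)}$ (theorem \ref{th:hex}). Within these rules, neither perfect recognition of dead edges and lost sets nor any finite table of captured sets and links can improve on exhaustive search, in the worst case, by more than a constant factor in the exponent.

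\end{document}
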